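# Direct Proofs for Constrained Hardy Space Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed subset of the unit circle with positive measure, let $g>0$ be continuous on the circle, and let $\phi\in C(K)$ satisfy $|\phi|\le g$. We give short proofs of Schneck's theorems on minimizing $\|f-\phi\|_{L^p(K)}$, $1\le p\le\infty$, over all $f\in H^\infty(\mathbb D)$ with $|f|\le g$. When the minimum is positive, the extremal property of a solution follows from one explicit perturbation, without a separation argument. It yields uniqueness, except when $p=1$ and $K$ is the whole circle. A second explicit formula shows that feasible polynomials approximate the minimum. For $p=\infty$ this removes Schneck's assumption that $K$ is a finite union of intervals.

## 1 Introduction

We write $\mathbb D$ for the open unit disk and $m$ for Lebesgue measure on $\partial\mathbb D$, normalized to have mass one. Functions in the Hardy space $H^\infty(\mathbb D)$ are identified with their boundary values, and $\mathcal A(\mathbb D)=H^\infty(\mathbb D)\cap C(\partial\mathbb D)$ is the disk algebra. Throughout the paper,

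- $K\subset\partial\mathbb D$ is closed and $m(K)>0$,
- $g\in C(\partial\mathbb D)$ and $g>0$,
- $\phi\in C(K)$ and $|\phi|\le g$ on $K$.

For $1\le p\le\infty$ we study the problem

$$
\begin{array}{ll}\text{minimize}&\|f-\phi\|_{L^p(K)}\\ \text{subject to}&f\in H^\infty(\mathbb D),\quad |f|\le g\ \text{ a.e. on }\partial\mathbb D.\end{array}\tag{H-OPT$_p$}
$$

A function that meets the constraints is called *feasible*. The same problem with $\mathcal A(\mathbb D)$ in place of $H^\infty(\mathbb D)$ is denoted by ($\mathcal A$-OPT$_p$).

Schneck [9] introduced these problems for the design of causal filters, where $\phi$ is the desired response on a frequency band and $g$ limits the gain. His main results are an extremal property with resulting uniqueness [9, Theorem 2], and the equality of the optimal values of the two problems [9, Theorems 10 and 11].

His proof of the extremal property follows Helton and Howe [6]. It combines the Hahn-Banach Theorem, the description of the measures annihilating $\mathcal A(\mathbb D)$, and a lemma on pointwise approximation within the constraint set. His proof of the equality for $p=\infty$ requires $K$ to be a finite union of intervals. It takes four lemmas, which construct and analyze self-maps of the disk that approach the endpoints of $K$ tangentially.

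Closely related problems have been studied by Baratchart, Leblond and Partington [1] for $p=\infty$, and by Baratchart, Leblond and Seyfert [2, 3] for $p=2$. In [2, 3] the data lie in $L^2(K)$ and the pointwise bound is imposed only outside $K$. Saturation of the bound is proved there by variational arguments, assuming that the boundary of $K$ is a null set [2] or that $K$ is a finite union of arcs [3]. In the latter setting, [3] also proves convergence of polynomial approximants.

The purpose of this paper is to obtain both results of [9] from convexity. A trigonometric polynomial $a$ can satisfy $|a|<g$ and be as close to $\phi$ as we like, and its only defect is a pole at the origin. We use $a$ in the two expressions

$$
(1-t)f+t\,a\,(1-w^n)^N\qquad\text{and}\qquad\frac{f+wa}{1+w},
$$

each with a suitable analytic function $w$. The first improves any function that has non-zero error and lacks the extremal property. The second repairs a continuous function that violates the desired bounds on a small set.

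The ingredients are classical, and only their combination is our contribution. Powers of an outer function are the quenching functions of Carleman, Goluzin and Krylov, see [2, Section 1]. Approximation of continuous functions by traces of Hardy functions on part of the circle is known, see [1, 2]. Quotients $w/(1+w)$ go back to Fatou's peak functions [7, Chapter 6], and confining values to a sector by a fractional power is familiar from Kolmogorov's theorem on conjugate functions [4, Chapter III]. We also use that Hankel operators with trigonometric polynomial symbols have finite rank, as in Hartman's theorem [5]. Everything we need of these ideas is proved below.

Besides textbook real and functional analysis [8], we take the following facts for granted [4, 7]. The spaces $H^\infty(\mathbb D)$ and $\mathcal A(\mathbb D)$ consist of the bounded, respectively continuous, functions on $\partial\mathbb D$ whose negative Fourier coefficients vanish. Polynomials are dense in $\mathcal A(\mathbb D)$. The Poisson integral of a bounded function converges to it radially a.e. A function in $H^\infty(\mathbb D)$ that vanishes on a boundary set of positive measure is zero.

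Section 2 contains the extremal property and uniqueness. Section 3 treats approximation for all $p$ at once, and Section 4 closes with some remarks.

## 2 Existence, Uniqueness and Extremal Properties

Existence is standard. The feasible set is non-empty, bounded and weak\* closed in $L^\infty(\partial\mathbb D)$, hence weak\* compact. The objective is weak\* lower semicontinuous, because it is the supremum of $|\int_K(f-\phi)v\,dm|$ over the unit ball of $L^{p'}(K)\subset L^1(K)$, where $1/p+1/p'=1$. So (H-OPT$_p$) has a solution. We denote the minimum by $\tau^*$.

Our first goal is the following result, which is [9, Theorem 2].

**Theorem 1.** *Let $f^*$ solve* (H-OPT$_p$) *and suppose that $\tau^*>0$.*

(a) *For $1\le p<\infty$ we have $|f^*|=g$ a.e. on $\partial\mathbb D\setminus K$.*

(b) *For $p=\infty$ and almost every $\zeta\in\partial\mathbb D$, the value $f^*(\zeta)$ is a boundary point of*
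$$
S(\zeta)=\{z\in\mathbb C:\ |z|\le g(\zeta),\ \text{and } |z-\phi(\zeta)|\le\tau^*\text{ if }\zeta\in K\}.
$$

(c) *The solution is unique if $1<p\le\infty$, and also if $p=1$ and $K\ne\partial\mathbb D$. This holds for $\tau^*=0$ as well.*

We need two lemmas. The first will be used again in Section 3.

**Lemma 2.** *For every $\epsilon>0$ there is a trigonometric polynomial $a$ with $|a|<g$ on $\partial\mathbb D$ and $|a-\phi|<\epsilon$ on $K$.*

*Proof.* By Tietze's theorem, extend $\phi/g$ to a continuous function $u:\partial\mathbb D\to\overline{\mathbb D}$. Choose $0<\delta<1$ with $2\delta\max g<\epsilon$. Any trigonometric polynomial $a$ with $|a-(1-\delta)gu|<\delta\min g$ on $\partial\mathbb D$ will do. □

The pole of $a$ can be removed if we give up control on an arbitrary set of positive measure.

**Lemma 3.** *Let $E\subset\partial\mathbb D$ be measurable with $m(E)>0$, and let $\epsilon>0$. Then some $h\in H^\infty(\mathbb D)$ satisfies $|h|\le g$ a.e. on $\partial\mathbb D\setminus E$ and $|h-\phi|\le\epsilon$ a.e. on $K\setminus E$.*

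*Proof.* Take $a$ from Lemma 2 and $N\ge1$ such that $z^Na$ is a polynomial. Put

$$
w(z)=\exp\left(\int_E\frac{\zeta+z}{\zeta-z}\,dm(\zeta)-m(E)\right).
$$

Then $\log|w|$ is the Poisson integral of $\mathbf 1_E-m(E)$. Hence $w\in H^\infty(\mathbb D)$ and $|w|=e^{-m(E)}<1$ a.e. outside $E$. Since $w(0)=1$, the functions

$$
h_n=a\,(1-w^n)^N=(z^Na)\left(\frac{1-w^n}{z}\right)^N
$$

belong to $H^\infty(\mathbb D)$, and they converge to $a$ in $L^\infty(\partial\mathbb D\setminus E)$. The inequalities in Lemma 2 are strict on compact sets, so $h=h_n$ works for large $n$. □

*Proof of Theorem 1.* Suppose that (a) or (b) fails. Then there are $\delta>0$ and a set $E$ of positive measure, disjoint from $K$ if $p<\infty$, such that

$$
|f^*|\le g-\delta\ \text{ on }E,\qquad |f^*-\phi|\le\tau^*-\delta\ \text{ on }E\cap K.\tag{1}
$$

Take $h$ from Lemma 3 with $\epsilon=\tau^*/2$. Choose $0<t<1$ with $t\|h-f^*\|_{L^\infty(\partial\mathbb D)}\le\delta/2$, and set

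$$
f=(1-t)f^*+th\in H^\infty(\mathbb D).
$$

Outside $E$, convexity gives $|f|\le g$ a.e. and

$$
\|f-\phi\|_{L^p(K\setminus E)}\le(1-t)\tau^*+t\tau^*/2<\tau^*.
$$

On $E$, the inequalities (1) hold a.e. for $f$ with $\delta/2$ in place of $\delta$. Thus $f$ is feasible and $\|f-\phi\|_{L^p(K)}<\tau^*$, a contradiction. This proves (a) and (b).

For (c), let $f_1,f_2$ be solutions. Their midpoint is a solution too, and it suffices to show that $f_1=f_2$ on a set of positive measure. If $\tau^*=0$, they agree a.e. on $K$. The same is true for $1<p<\infty$, since $L^p(K)$ is strictly convex.

In the remaining cases we use that the midpoint of two distinct points of a closed disk is an interior point. For $p=\infty$, each $S(\zeta)$ is a disk or an intersection of two disks, so (b) applied to $(f_1+f_2)/2$ gives $f_1=f_2$ a.e. For $p=1$, (a) gives $f_1=f_2$ a.e. on the non-empty open set $\partial\mathbb D\setminus K$. □

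## 3 Approximation by smooth functions, $1\le p\le\infty$

The next theorem applies to every feasible function, optimal or not, and to every closed set $K$ of positive measure.

**Theorem 4.** *Let $f$ be feasible. There are polynomials $P_j$ with $|P_j|\le g$ on $\partial\mathbb D$ that converge to $f$ in $L^q(\partial\mathbb D)$ for all $1\le q<\infty$ and weakly\* in $L^\infty(\partial\mathbb D)$, and that satisfy*

$$
\|P_j-\phi\|_{L^p(K)}\to\|f-\phi\|_{L^p(K)},\qquad 1\le p\le\infty.\tag{2}
$$

*In particular,* ($\mathcal A$-OPT$_p$) *and* (H-OPT$_p$) *have the same optimal value for $1\le p\le\infty$.*

The dilations of $f$ nearly obey the required bounds, except on sets of small measure. On those sets we shall replace them by the function $a$ of Lemma 2. To do so we need analytic weights that are almost positive.

**Lemma 5.** *Let $B_n\subset\partial\mathbb D$ be closed sets with $m(B_n)\to0$, and let $0<c<1$ and $M>0$. There are $w_n\in\mathcal A(\mathbb D)$ such that*

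$$
\operatorname{Re}w_n\ge c|w_n|\ \text{ on }\overline{\mathbb D},\qquad |w_n|\ge M\ \text{ on }B_n,\qquad\|w_n\|_{L^1(\partial\mathbb D)}\to0.
$$

*Proof.* Since $B_n$ is closed, there is a continuous $v_n\ge\mathbf 1_{B_n}$ with $\int v_n\,dm\le m(B_n)+1/n$. Choose a real trigonometric polynomial $q_n$ with $v_n<q_n<v_n+1/n$. The polynomial

$$
H_n(z)=\widehat{q_n}(0)+2\sum_{k\ge1}\widehat{q_n}(k)z^k
$$

has real part $q_n$ on $\partial\mathbb D$. Hence $\operatorname{Re}H_n>0$ on $\overline{\mathbb D}$ and $|H_n|\ge1$ on $B_n$. Also $H_n(0)=\int q_n\,dm\to0$.

Choose $0<\alpha<1$ with $\cos(\alpha\pi/2)=c$, and put $w_n=MH_n^\alpha$, using the principal branch. The first two properties follow at once. The third follows from the mean value property:

$$
c\int|w_n|\,dm\le\int\operatorname{Re}w_n\,dm=MH_n(0)^\alpha\to0.\qquad\square
$$

*Proof of Theorem 4.* Put $\sigma=\|f-\phi\|_{L^\infty(K)}$ and $C=\max g$. Fix $\epsilon>0$, take $a$ from Lemma 2, and choose $N\ge1$ such that $z^Na$ is a polynomial.

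*Step 1: Correcting the dilations.* The functions $f_n(z)=f((1-1/n)z)$ belong to $\mathcal A(\mathbb D)$, are bounded by $C$, and converge to $f$ a.e. on $\partial\mathbb D$. Therefore the closed sets

$$
B_n=\{\zeta\in\partial\mathbb D:|f_n(\zeta)|\ge g(\zeta)+\epsilon\}\cup\{\zeta\in K:|f_n(\zeta)-\phi(\zeta)|\ge\sigma+\epsilon\}
$$

satisfy $m(B_n)\to0$. Apply Lemma 5 with $c=1/(1+\epsilon)$ and $M=2C/\epsilon$, and define

$$
F_n=\frac{f_n+w_na}{1+w_n},\qquad t_n=\frac1{1+|w_n|}.
$$

Since $|1+w_n|\ge1+c|w_n|\ge c(1+|w_n|)$, we have

$$
\begin{aligned}
c\,|F_n|&\le t_n|f_n|+(1-t_n)|a|\le g+\epsilon&&\text{on }\partial\mathbb D,\\
c\,|F_n-\phi|&\le t_n|f_n-\phi|+(1-t_n)|a-\phi|\le\sigma+2\epsilon&&\text{on }K.
\end{aligned}\tag{3}
$$

To check the last inequality in each line, note that outside $B_n$ both quantities being averaged obey the bound. On $B_n$ the first summand is at most $2C/M=\epsilon$, and the second is at most $g$, respectively $\epsilon$.

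*Step 2: Removing the pole.* On $\partial\mathbb D$ we have

$$
|F_n-f_n|=\frac{|w_n|\,|a-f_n|}{|1+w_n|}\le2C|w_n|,
$$

so $\|F_n-f_n\|_{L^1}\to0$, and hence $F_n\to f$ in $L^1(\partial\mathbb D)$. Because $z^NF_n\in\mathcal A(\mathbb D)$, subtracting

$$
R_n=\sum_{k=1}^N\widehat{F_n}(-k)z^{-k}
$$

from $F_n$ leaves a function in $\mathcal A(\mathbb D)$. The negative Fourier coefficients of $f_n$ vanish, so

$$
\|R_n\|_{L^\infty}\le N\|F_n-f_n\|_{L^1}\to0.
$$

For large $n$ we thus have $\|F_n-f\|_{L^1}\le\epsilon$, and there is a polynomial $Q$ with $|Q-F_n|\le\epsilon$ on $\partial\mathbb D$.

*Step 3: Rescaling.* Let $Q_j$ be the polynomial obtained for $\epsilon=1/j$. Then $Q_j\to f$ in $L^1(\partial\mathbb D)$. By (3) and $\min g>0$,

$$
\lambda_j:=\max\Big\{1,\ \max_{\partial\mathbb D}\frac{|Q_j|}{g}\Big\}\to1,\qquad\limsup_{j\to\infty}\max_K|Q_j-\phi|\le\sigma.
$$

The polynomials $P_j=Q_j/\lambda_j$ are feasible, and $|P_j-Q_j|\le(\lambda_j-1)C\to0$. They are uniformly bounded and converge to $f$ in $L^1$, hence in $L^q$ for all $q<\infty$ and weakly\* in $L^\infty$. This gives (2) for $p<\infty$.

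For $p=\infty$, the upper limit of $\|P_j-\phi\|_{L^\infty(K)}$ is at most $\sigma$, and the lower limit is at least $\sigma$ by weak\* lower semicontinuity. Finally, taking for $f$ a solution of (H-OPT$_p$) shows that the optimal values agree. □

**Remark 6.** Let $f$ be real symmetric, that is, $f=f^\sharp$, where $f^\sharp(z)=\overline{f(\bar z)}$. Apply Theorem 4 with the data $\min\{g(z),g(\bar z)\}$ and $0$ in place of $g$ and $\phi$. Then $(P_j+P_j^\sharp)/2$ are feasible polynomials with real coefficients that converge to $f$ in $L^q$ for all $q<\infty$. This is the symmetry statement of [9, Theorem 10].

If $K$ is invariant under conjugation and $g$ and $\phi$ are also real symmetric, we can symmetrize the original $P_j$ instead. This does not increase the error on $K$, so (2) then holds with real coefficients for $p=\infty$ too. We make no claim about real coefficients for $p=\infty$ and non-symmetric data, a case allowed by the wording of [9, Corollary 16].

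## 4 Concluding Remarks

Theorems 1 and 4, together with Remark 6, contain Theorems 2, 10 and 11 of [9]. Neither of our proofs refers to the boundary of $K$, which is why finite unions of intervals play no special role. For example, $K$ may be a Cantor set of positive measure.

The proof of the extremal property uses the continuity of the data and the condition $|\phi|\le g$ only through Lemma 2. The latter condition cannot simply be omitted, as [9, Example 7] shows. Like [9, Theorem 2], Theorem 1 makes no assertion about uniqueness when $p=1$ and $K=\partial\mathbb D$.
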